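\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{\mathcal{X}}
\newcommand{\card}{{\rm card}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{\bf A short proof of the law of large numbers\\ for nearest neighbor distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penrose and Yukich proved a law of large numbers for the sum of the $\alpha$th powers of the $j$th nearest neighbor distances in a sample from a density on $\R^d$ whose support may be unbounded. We give a short, self-contained proof whose only geometric input is the pigeonhole principle. It also gives a stronger result: if $0<\alpha<d$ and the density has a finite moment of some order $r>\alpha d/(d-\alpha)$, then the normalized sum converges almost surely and in $L^{r/\alpha}$.
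\end{abstract}

\section{Introduction}

The points of a random sample lie close together where the underlying density is large and far apart where it is small. Nearest neighbor distances can therefore be used to estimate entropies of the density \cite{KL,LPS}, and the consistency of such estimators is a law of large numbers. When the support is unbounded, the difficulty is to control the long distances that occur in the tails. Penrose and Yukich \cite{PY09} did this under a moment condition, correcting earlier statements in \cite{PY03,Wa,LPS}. The purpose of this note is to give a simpler proof of their theorem.

Let $d,j\in\N$ be fixed, and let $X_1,X_2,\ldots$ be independent points of $\R^d$, each with density $f$. For $n>j$ write $\X_n:=\{X_1,\ldots,X_n\}$, and write $D(X_i,\X_n)$ for the Euclidean distance between $X_i$ and the $j$th closest of the other $n-1$ points. The statistic of interest is
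$$
S_{n,\alpha}:=\sum_{i=1}^n\big(n^{1/d}D(X_i,\X_n)\big)^\alpha .
$$
Its limit involves the volume $\omega_d$ of the unit ball and the integral
$$
I_\rho(f):=\int_{\{f>0\}}f(x)^\rho\,dx ,
$$
which for positive $\rho\ne1$ determines the R\'enyi and Tsallis entropies of order $\rho$.

Our approach is to count, for each $t>0$, the points whose rescaled distance exceeds $t$, and then to integrate over $t$. Such points cannot crowd together. This one observation shows both that the count is concentrated about its mean and that it decays in $t$ fast enough for dominated convergence.

\section{Results}

Put $M_r(f):=\E|X_1|^r$ and $r_c(f):=\sup\{r\ge0:M_r(f)<\infty\}$. Each of the results below concerns the limit
\begin{equation}\label{conv}
n^{-1}S_{n,\alpha}\to\omega_d^{-\alpha/d}\,\frac{\Gamma(j+\alpha/d)}{\Gamma(j)}\,I_{1-\alpha/d}(f)\qquad\text{as }n\to\infty .
\end{equation}

\begin{theo}\label{main}
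Let $0<\alpha<d$, and assume $M_r(f)<\infty$ for some $r>\alpha d/(d-\alpha)$. Then $I_{1-\alpha/d}(f)$ is finite, and \eqref{conv} holds almost surely and in $L^{r/\alpha}$.
\end{theo}

The main theorem of Penrose and Yukich \cite[Theorem 3]{PY09} is a special case.

\begin{coro}\label{PY}
If $q\in\{1,2\}$, $0<\alpha<d/q$ and $r_c(f)>q\alpha d/(d-q\alpha)$, then \eqref{conv} holds in $L^q$.
\end{coro}

The other two convergence theorems of \cite{PY09}, numbered 1 and 2 there, follow quickly from the same counts. They are not needed for Theorem \ref{main}.

\begin{theo}\label{convex}
Assume that $\{f>0\}$ is the union of finitely many bounded convex sets with nonempty interior, and that $f$ and $1/f$ are bounded on it. Then for every $\alpha>0$, \eqref{conv} holds almost surely and in $L^2$.
\end{theo}

\begin{theo}\label{negative}
If $f$ is bounded, $q\in\{1,2\}$ and $-d/q<\alpha<0$, then \eqref{conv} holds in $L^q$.
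\end{theo}

{\em Remarks.}

(i) {\em The earlier proof.} The proof of Corollary \ref{PY} in \cite{PY09} uses the general weak law for stabilizing functionals \cite{PY03}, and Wade's evaluation of the limit \cite{Wa}, to reduce the problem to a uniform moment bound. That bound is obtained from a decomposition into dyadic shells, subadditivity and growth estimates from \cite{Yu}, a H\"older estimate for the sum over shells, and a separate treatment of $\max_i|X_i|$. We know of no later simplification. None of these steps is used here. Besides textbook measure theory and probability, we use only the bounded differences inequality, which is stated in Section 3.

(ii) {\em The hypotheses.} Theorem \ref{main} adds almost sure convergence to \cite[Theorem 3]{PY09}, removes the assumption $I_{1-\alpha/d}(f)<\infty$ made there, and needs fewer moments for $L^2$ convergence. For instance, when $d=3$ and $\alpha=1$ it replaces the condition $r_c(f)>6$ by $M_2(f)<\infty$. The threshold $\alpha d/(d-\alpha)$ cannot be lowered, by \cite[Theorem 4]{PY09}. We do not treat the borderline case $r_c(f)=\alpha d/(d-\alpha)$.

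(iii) {\em Sources of the ideas.} Lemma \ref{limit} is essentially known, and we prove it to keep the note self-contained. The gamma limit derived from Lebesgue's differentiation theorem appears in \cite{LPS}, a weak law for the counts follows from \cite[Theorem 2.1]{PY03}, and strong laws for such counts are obtained by martingale differences in \cite[Chapter 4]{Pe}. Partitioning into small cubes is a standard way to bound expected nearest neighbor distances; see \cite[Chapter 6]{GKKW}, and \cite{KKW} for unbounded data. Inequality \eqref{pierce} below is an analog of Pierce's bound in quantization \cite[Lemma 6.6]{GL}. Almost sure laws under moment conditions are known for the minimal spanning tree through subadditivity \cite{Yu}. The simplification here comes from Lemma \ref{tail}, which holds for each individual sample and lets us integrate the limit of the counts directly.

\section{Proofs}

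Throughout, $n>j$, and $B(x;R)$ is the closed ball with center $x$ and radius $R$. The letters $c,C,C'$ stand for positive finite constants that do not depend on $n$, $t$ or the sample.

Given $\delta>0$ and a finite list of points of $\R^d$, counted with multiplicity, call a point $x$ of the list {\em $\delta$-isolated} if $B(x;\delta)$ contains at most $j$ points of the list, $x$ included. Thus $X_i$ is $\delta$-isolated in $\X_n$ exactly when $D(X_i,\X_n)>\delta$. For $t>0$ let $G_n(t)$ be the proportion of points of $\X_n$ that are $(tn^{-1/d})$-isolated. Then
\begin{equation}\label{layer}
n^{-1}S_{n,\alpha}=\int_0^\infty\alpha t^{\alpha-1}G_n(t)\,dt\qquad(\alpha>0).
\end{equation}
To describe the limit, let $Y$ be independent of $X_1$ with the gamma density $y^{j-1}e^{-y}/\Gamma(j)$, $y>0$, and set
$$
W:=\big(Y/(\omega_df(X_1))\big)^{1/d},\qquad G(t):=P[W>t].
$$
By independence, for $\alpha>-d$ the right side of \eqref{conv} equals $\E W^\alpha$, whether or not it is finite.

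\begin{lemm}\label{pigeon}
A set of diameter at most $\delta$ contains at most $j$ points that are $\delta$-isolated. A ball of radius $R\ge\delta/2$ contains at most $K(R/\delta)^d$ such points, where $K:=j(4\sqrt d)^d$.
\end{lemm}

{\em Proof.} If a set of diameter at most $\delta$ contains a $\delta$-isolated point $x$, then it lies in $B(x;\delta)$, so it contains at most $j$ points of the list. The ball lies in a cube of side $2R$, which splits into $\lceil2\sqrt d\,R/\delta\rceil^d\le(4\sqrt d\,R/\delta)^d$ cubes of diameter at most $\delta$. \qed

\begin{lemm}\label{tail}
Let $r>0$, and put $\beta:=dr/(d+r)$ and $\mu_n:=(n^{-1}\sum_{i=1}^n|X_i|^r)^{1/r}$. Then
$$
G_n(t)\le(K+j+1)(\mu_n/t)^\beta\qquad\text{for all }t>0 .
$$
\end{lemm}

{\em Proof.} Put $\delta:=tn^{-1/d}$. Let $R>0$, and let $k$ be the number of sample points outside $B(0;R)$, so that $k\le n(\mu_n/R)^r$. If $R\ge\delta/2$, then by Lemma \ref{pigeon} at most $k+K(R/\delta)^d$ points are $\delta$-isolated. If $R<\delta/2$, then at most $k+j$ points are $\delta$-isolated, and none is if $k=0$, because $n>j$. In either case the count is at most $(j+1)k+K(R/\delta)^d$. Dividing by $n$ gives
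$$
G_n(t)\le(j+1)(\mu_n/R)^r+K(R/t)^d .
$$
Choose $R$ so that $(\mu_n/R)^r=(R/t)^d$. The common value is $(\mu_n/t)^\beta$. \qed

The next proof uses the bounded differences inequality \cite{Mc}: if $H$ is a measurable function of $n$ independent variables, and altering any one variable changes $H$ by at most $b$, then $P[|H-\E H|\ge\varepsilon]\le2\exp(-2\varepsilon^2/(nb^2))$ for all $\varepsilon>0$.

\begin{lemm}\label{limit}
For any density $f$ and each $t>0$, we have $G_n(t)\to G(t)$ almost surely.
\end{lemm}

{\em Proof.} Put $\delta:=tn^{-1/d}$. Given $X_1=x$, the number of other sample points in $B(x;\delta)$ is binomial with parameters $n-1$ and $p_n(x):=\int_{B(x;\delta)}f$. By Lebesgue's differentiation theorem, $np_n(x)\to\omega_dt^df(x)$ for almost every $x$. For such $x$, the conditional probability that $X_1$ is $\delta$-isolated tends to the probability that a Poisson variable with this mean is less than $j$, which is $P[Y>\omega_dt^df(x)]$. Integrating against $f$ gives $\E G_n(t)\to G(t)$.

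Now insert a point $z$ into an arbitrary list. The only point that can become $\delta$-isolated is $z$. Those that cease to be $\delta$-isolated lie in $B(z;\delta)$, so by Lemma \ref{pigeon} there are at most $K$ of them. Hence moving one sample point changes $G_n(t)$ by at most $(K+1)/n$, and
\begin{equation}\label{conc}
P\big[|G_n(t)-\E G_n(t)|\ge\varepsilon\big]\le2\exp\big(-2n\varepsilon^2/(K+1)^2\big).
\end{equation}
The Borel--Cantelli lemma completes the proof. \qed

{\em Proof of Theorem \ref{main}.} The condition $r>\alpha d/(d-\alpha)$ says precisely that $\alpha<\beta$. Hence, by \eqref{layer} and Lemma \ref{tail},
\begin{equation}\label{pierce}
n^{-1}S_{n,\alpha}\le\int_0^\infty\alpha t^{\alpha-1}\min\{1,C(\mu_n/t)^\beta\}\,dt=C'\mu_n^\alpha .
\end{equation}
By the law of large numbers, $\mu_n^r\to M_r(f)$ almost surely and in $L^1$. So, almost surely, $\mu:=\sup_n\mu_n$ is finite, and the integrand in \eqref{pierce} with $\mu$ in place of $\mu_n$ is an integrable majorant for the integrands in \eqref{layer}. By Lemma \ref{limit} and Fubini's theorem, almost surely $G_n(t)\to G(t)$ for almost every $t$. Dominated convergence now gives
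$$
n^{-1}S_{n,\alpha}\to\int_0^\infty\alpha t^{\alpha-1}G(t)\,dt=\E W^\alpha<\infty\qquad\text{almost surely.}
$$
Finally, \eqref{pierce} bounds $(n^{-1}S_{n,\alpha})^{r/\alpha}$ by a constant multiple of $\mu_n^r$, which converges in $L^1$ and so is uniformly integrable. The convergence therefore holds in $L^{r/\alpha}$ as well. \qed

{\em Proof of Corollary \ref{PY}.} Take $r$ with $q\alpha d/(d-q\alpha)<r<r_c(f)$. Then $M_r(f)<\infty$, $r>\alpha d/(d-\alpha)$ and $r/\alpha>q$, so Theorem \ref{main} applies. \qed

This completes the proof of the main result. We turn to the two companion theorems.

\medskip
{\em Proof of Theorem \ref{convex}.} Let $\lambda$ be the diameter of $\{f>0\}$, and put $\delta:=tn^{-1/d}$. If $\delta>\lambda$, then $G_n(t)=0$ almost surely. If $\delta\le\lambda$ and $x$ belongs to one of the convex sets $A$, then $A\cap B(x;\delta)$ contains $x+(\delta/\lambda)(A-x)$, and so $p_n(x)\ge c\delta^d$. A binomial variable $Z$ with parameters $n-1$ and $p$ satisfies $P[Z<j]\le2^j\,\E2^{-Z}\le2^je^{-np/4}$. Thus in both cases $\E G_n(t)\le2^j\exp(-ct^d/4)$. By \eqref{layer}, Lemma \ref{limit} and dominated convergence, $n^{-1}\E S_{n,\alpha}\to\E W^\alpha<\infty$.

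Let $\Delta:=|G_n(t)-\E G_n(t)|$. Then $\E\Delta\le2\,\E G_n(t)$, while \eqref{conc} gives $\E\Delta^7\le Cn^{-7/2}$. By the Cauchy--Schwarz inequality,
$$
\E\Delta^4\le(\E\Delta^7)^{1/2}(\E\Delta)^{1/2}\le Cn^{-7/4}\exp(-ct^d/8).
$$
Minkowski's integral inequality, applied to \eqref{layer}, now yields
$$
\E\big|n^{-1}(S_{n,\alpha}-\E S_{n,\alpha})\big|^4\le Cn^{-7/4}.
$$
This is summable in $n$, which gives both modes of convergence. \qed

{\em Proof of Theorem \ref{negative}.} A union bound gives $\E[1-G_n(t)]\le\omega_d\|f\|_\infty t^d$, and by Lemma \ref{limit} the same bound holds for $1-G(t)$. Since $G_n$ and $G$ take values in $[0,1]$, it follows that $\|G_n(t)-G(t)\|_q\le C\min\{1,t^{d/q}\}$. Also $\E W^\alpha<\infty$, because $f$ is bounded and $-d<\alpha<0$. Using $u^\alpha=\int_u^\infty|\alpha|t^{\alpha-1}dt$ and Minkowski's integral inequality, we get
$$
\big\|n^{-1}S_{n,\alpha}-\E W^\alpha\big\|_q\le\int_0^\infty|\alpha|t^{\alpha-1}\|G_n(t)-G(t)\|_q\,dt .
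$$
The integrand tends to zero by Lemma \ref{limit} and bounded convergence. It is dominated by $Ct^{\alpha-1}\min\{1,t^{d/q}\}$, which is integrable since $-d/q<\alpha<0$. Hence the integral tends to zero. \qed

\end{document}
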